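# Sharp accuracy limits for switching control of quantum stochastic dynamics with a dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a quantum subspace can be prepared by switching among finitely many Lindblad generators with dwell time $\tau$. We assume that there is a linear control Lyapunov function and that its observable is monitored by ideal homodyne detection. The generators need not leave the target invariant. The error is the long-time mean population outside the target. As $\tau\to0$, every such finite-dimensional system admits a feedback law with error $O(\tau^2\log\frac1\tau)$ and an open-loop law with error $O(\tau)$. We construct a three-level system on which neither order can be improved by any law of the respective class, and on which almost sure practical stabilization is impossible. The steepest-descent feedback law of Grigoletto and Ticozzi, sampled with period $\tau$, has error $O(\tau\log\frac1\tau)$. This order is attained on a four-level system with a two-dimensional target, where that law is therefore less accurate than a periodic open-loop schedule.

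## I. INTRODUCTION

Engineered dissipation and continuous measurement are two basic tools for preparing quantum states. Switching control brings them together: a filter processes the measurement record, and a controller uses the result to select one of finitely many dynamics. A real switch must hold each selection for a minimum time $\tau$. If every dynamics preserves the target, and a suitable Lyapunov condition holds, a small $\tau$ costs no asymptotic accuracy, either in open loop [1] or in closed loop [2], [3].

Grigoletto and Ticozzi [2] also considered a weaker hypothesis. They asked only for a linear control Lyapunov function $V(\rho)=\mathrm{tr}(K\rho)$, and chose $K$ as the measured observable. They proved that sampled steepest descent of $V$ stabilizes any neighborhood of the target in mean if $\tau$ is small enough [2, Thm. 3]. That result gives no order for the error in terms of $\tau$, and almost sure stability was not established. Liang, Grigoletto and Ticozzi [3] later obtained asymptotic stability without invariance, but by modulating the amplitude of the generators. For fixed amplitudes, Wang and Liu [4] gave a qubit whose target is fixed by no finite switching sequence. They also bounded the trace distance under periodic open-loop switching by $O(\tau)$, and by $O(\tau^2)$ at the ends of a symmetric two-generator cycle. These bounds require a convex combination of the generators that stabilizes the target, which the hypothesis of [2] does not provide.

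Here we find the exact worst-case orders under the hypothesis and the measurement of [2]. The error is the long-time mean population outside the target.

| Switching laws | Bound for every system | Matching lower bound |
|---|---|---|
| Best open loop | $O(\tau)$, Thm. 1 | three levels, pure target, Thm. 3 |
| Steepest descent [2] | $O(\tau\log\frac1\tau)$, Thm. 2 | four levels, two-dimensional target, Thm. 4 |
| Best feedback | $O(\tau^2\log\frac1\tau)$, Thm. 2 | three levels, pure target, Thm. 3 |

Reading the record thus doubles the worst-case exponent, but steepest descent can lose all of this gain. The last lower bound covers every causal law, including laws with memory and random switching times. On the same three-level system, under any such law, almost every trajectory keeps returning arbitrarily close to states orthogonal to the target. Stability in mean in [2, Thm. 3] therefore cannot be upgraded to almost sure stability.

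Section II fixes the model and the error. Section III presents the control laws and proves the upper bounds. Section IV constructs the two systems and proves the lower bounds.

## II. PROBLEM DEFINITION

Let $\mathcal H=\mathcal H_S\oplus\mathcal H_R$ be finite-dimensional, with nonzero orthogonal projectors $P_S,P_R$ onto the summands. The target is the set $\mathcal I_S$ of density operators supported on $\mathcal H_S$. Let $K\ge0$ have kernel $\mathcal H_S$ and smallest nonzero eigenvalue $\lambda$. We write
$$V(\rho)=\mathrm{tr}(K\rho),\qquad p(\rho)=\mathrm{tr}(P_R\rho),$$
so that $\lambda p\le V\le\|K\|p$. For a pure target, $p$ is the infidelity.

As in [2], $K$ is monitored at all times with unit efficiency. The correctly initialized filter obeys the stochastic master equation
$$d\rho_t=\mathcal L_{j(t)}(\rho_t)\,dt+\mathcal G(\rho_t)\,dW_t, \tag{1}$$
where $W$ is a Wiener process for a filtration $(\mathcal F_t)$ and, for $j=1,\dots,m$,
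$$\begin{aligned}
\mathcal L_j(\rho)&=-i[H_j,\rho]+\mathcal D_{L_j}(\rho)+\mathcal D_K(\rho),\\
\mathcal D_L(\rho)&=L\rho L^\dagger-\tfrac12\{L^\dagger L,\rho\},\\
\mathcal G(\rho)&=K\rho+\rho K-2V(\rho)\rho .
\end{aligned}$$

A *law with dwell time $\tau$* is an adapted, right-continuous, piecewise constant process $j(t)$ whose jumps are at least $\tau$ apart. It is *open-loop* if it is deterministic, although it may depend on $\rho_0$. If the schedule on $[s,t]$ is known at time $s$, then $\mathbb E[\rho_t|\mathcal F_s]=\Phi_{s,t}(\rho_s)$, where $\Phi_{s,t}$ is the ordered product of the corresponding Lindblad propagators.

We measure accuracy by
$$e=\limsup_{t\to\infty}\mathbb E\,p(\rho_t),\qquad \mu=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,p(\rho_s)\,ds .$$
Since $\mu\le e$, we prove upper bounds for $e$ and lower bounds for $\mu$.

**Accuracy problem.** *Find the order in $\tau$ of the error that a given class of laws with dwell time $\tau$ can guarantee for all systems having $V$ as a control Lyapunov function.*

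The positive constants $c,C$ depend only on the system and may change from line to line. Unless stated otherwise, $\tau$ is below a threshold that depends only on the system. All estimates, including $o(1)$ as $\tau\to0$, are uniform in the law and in $\rho_0$.

## III. CONTROL STRATEGIES

### A. Control assumption

We use Assumption 2 of [2].

**Assumption 1.** For every state $\rho\notin\mathcal I_S$ there is a $j$ with $V(\mathcal L_j\rho)<0$. For every $\rho\in\mathcal I_S$ there is a $j$ with $V(\mathcal L_j\rho)=0$.

Let $Q_j=\mathcal L_j^\dagger(K)$ and $\mathcal N=\{j:P_RL_jP_S=0\}$. For a probability vector $\alpha$, put $\mathcal L_\alpha=\sum_j\alpha_j\mathcal L_j$ and $Q_\alpha=\sum_j\alpha_jQ_j$. In place of one stabilizing convex combination, the assumption supplies two weaker ones.

**Proposition 1.** *Under Assumption 1 there are probability vectors $\alpha,\beta$, supported on $\mathcal N$, such that*
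$$Q_\alpha\le0,\qquad P_RQ_\beta P_R\le-cP_R .$$

*Proof.* For every $X=P_RXP_R$ we have
$$P_S\mathcal L_j^\dagger(X)P_S=P_SL_j^\dagger XL_jP_S. \tag{2}$$
Hence $P_SQ_jP_S\ge0$, and this block vanishes exactly when $j\in\mathcal N$. Since $\min_j\mathrm{tr}(Q_j\rho)\le0$ for all states, the minimax theorem gives $\alpha$ with $Q_\alpha\le0$. Compressing to $\mathcal H_S$ shows that $\alpha$ is supported on $\mathcal N$.

Let $\sigma$ be a state on $\mathcal H_R$, and apply Assumption 1 to $(1-\eta)P_S/\mathrm{tr}P_S+\eta\sigma$. For small $\eta>0$, every $j\notin\mathcal N$ increases $V$ at this state. Thus $\min_{j\in\mathcal N}\mathrm{tr}(Q_j\sigma)<0$. Compactness and the minimax theorem give $\beta$. ∎

We realize convex combinations by symmetric splitting [5], as is also done in [4]. If $\alpha$ has support $\{j_1,\dots,j_r\}$, set $T_\alpha=2\tau/\min_i\alpha_{j_i}$. An *$\alpha$-cycle* runs $j_1,\dots,j_r,j_r,\dots,j_1$, holding each entry $j$ for time $\alpha_jT_\alpha/2\ge\tau$. Taylor expansion shows that its propagator is
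$$e^{T_\alpha\mathcal L_\alpha}+O(\tau^3). \tag{3}$$
A $\beta$-cycle, of length $T_\beta$, is defined in the same way.

### B. Open-loop strategy

The combination $\beta$ drains $\mathcal H_R$, but may create coherence with the target. The next law waits for the unread measurement to remove that coherence.

**Definition 1 (Two-scale cyclic law).** Fix $M$ with $e^{-\lambda^2M/2}\le1/4$, and let $N=\lceil M/T_\alpha\rceil$. The law repeats periodically $N$ $\alpha$-cycles followed by one $\beta$-cycle.

**Theorem 1.** *Under Assumption 1, the two-scale cyclic law has $e\le C\tau$.*

*Proof.* Put $s=T_\beta$ and $\Phi=e^{NT_\alpha\mathcal L_\alpha}$. Let $\sigma,\sigma^+$ be the mean states at the start and end of a period, and let $\sigma'=\Phi(\sigma)$. Channels contract the trace norm, so the errors in (3) add up to $O(\tau^2)$, and
$$\sigma^+=\sigma'+s\mathcal L_\beta(\sigma')+O(\tau^2). \tag{4}$$
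Define $\xi(\sigma)=\|P_R\sigma P_S\|_1$ and $\Delta=p(\sigma)-p(\sigma')$. We first show that $\Delta\ge0$ and
$$\xi(\sigma')\le\tfrac14\xi(\sigma)+\sqrt{p(\sigma')\Delta}. \tag{5}$$

The Lindblad generators $\mathcal L_\alpha$, $\mathcal L_\alpha-\mathcal D_K$ and $\mathcal D_K$ do not increase $V$. The Kraus operators of any channel $\Theta$ that they generate therefore map $\mathcal H_S$ into itself. Hence
$$P_R\Theta(X)=P_R\Theta(P_RX),\qquad \Theta(X)P_R=\Theta(XP_R)P_R.$$
It follows that $X\mapsto P_R\Theta(X)$ is a trace-norm contraction of the space of operators $X=P_RXP_S$, and that these induced maps respect composition. For $\Theta=e^{t\mathcal D_K}$ the induced map is $X\mapsto e^{-tK^2/2}X$. The Lie–Trotter formula gives
$$\|P_R\Phi(P_R\sigma P_S)\|_1\le\xi(\sigma)/4.$$

The other contribution to $P_R\sigma'P_S$ is $P_R\omega P_S$, where $\omega=\Phi(P_R\sigma P_R)\ge0$. The diagonal blocks of $\omega$ have traces $p(\sigma')$ and $\Delta$. Thus $\Delta\ge0$, and Cauchy–Schwarz gives $\|P_R\omega P_S\|_1\le\sqrt{p(\sigma')\Delta}$. This proves (5).

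Now let $K'=K+\delta P_R$, with $\delta>0$ small and independent of $\tau$. Proposition 1 and (2) give constants $c_1,C_1>0$ such that
$$\begin{aligned}
\mathrm{tr}(K'\sigma')&\le\mathrm{tr}(K'\sigma)-\delta\Delta,\\
\mathrm{tr}(K'\mathcal L_\beta\sigma')&\le-c_1p(\sigma')+C_1\xi(\sigma').
\end{aligned}$$
Set $U(\sigma)=\mathrm{tr}(K'\sigma)+C_1s\,\xi(\sigma)$. Since $\xi(\sigma^+)\le\xi(\sigma')+C\tau$, equation (4) yields
$$U(\sigma^+)\le\mathrm{tr}(K'\sigma)-\delta\Delta-c_1s\,p(\sigma')+2C_1s\,\xi(\sigma')+C\tau^2 .$$
Insert (5) and use $2C_1\sqrt{p(\sigma')\Delta}\le c_1p(\sigma')/2+C\Delta$. For small $\tau$ we have $\delta-Cs\ge c_1s/2$, so
$$U(\sigma^+)\le U(\sigma)-\tfrac12c_1s\,p(\sigma)-\tfrac12C_1s\,\xi(\sigma)+C\tau^2\le(1-c\tau)U(\sigma)+C\tau^2 .$$
Thus $\limsup U\le C\tau$ along the starts of the periods. Within a period the mean of $V$ grows by at most $C\tau$, by (3) and $Q_\alpha\le0$. ∎

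### C. Measurement-based switching control

We compare two feedback laws. Ties may be broken in any causal way.

**Definition 2 (Steepest-descent law [2]).** At each time $k\tau$, select a $j$ minimizing $V(\mathcal L_j\rho_{k\tau})$ and hold it for time $\tau$.

**Definition 3 (Threshold law).** Let $T=T_\alpha$. At each time $kT$, run an $\alpha$-cycle if $V(\rho_{kT})\le\lambda/4$. Otherwise select a $j$ minimizing $V(\mathcal L_j\rho_{kT})$ and hold it for time $T$.

The use of a threshold to separate a local regime from a recovery regime comes from Hamiltonian feedback design [6]–[8]. Strictly concave functions of measurement martingales are also an established tool [9]. The next proposition uses one to quantify the effect of a small persistent drift.

**Proposition 2.** *Let $T^2\le\varepsilon\le T$, and consider a law that fixes at each time $kT$ its schedule on the block $[kT,(k+1)T)$. Write $V_k=V(\rho_{kT})$. Suppose that, for constants $C_*,\delta>0$:*

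*(a) if $V_k\le\lambda/4$, then $\mathbb E[V_{k+1}|\mathcal F_{kT}]\le V_k+C_*T\varepsilon$, and $\|P_S\Phi_{s,t}^\dagger(K)P_S\|\le C_*\varepsilon$ for $kT\le s\le t\le(k+1)T$;*

*(b) if $V_k>\lambda/4$, then $\mathbb E[V_{k+1}|\mathcal F_{kT}]\le V_k-\delta T$.*

*Put $\ell=\log(1/\varepsilon)$. Then, for small $T$, we have $\mathbb EV(\rho_t)\le C\varepsilon\ell$ for all $t\ge C\ell^2$. Here the constants also depend on $C_*$ and $\delta$.*

*Proof.* On $[0,\|K\|]$ define
$$f(v)=\int_0^v\Big(1+\log\frac{\|K\|+1}{r+\varepsilon}\Big)dr .$$
Then $1\le f'\le C\ell$ and $f''(v)=-1/(v+\varepsilon)$. We claim that
$$\mathbb E[f(V_{k+1})|\mathcal F_{kT}]\le f(V_k)-cTV_k+CT\varepsilon\ell. \tag{6}$$
In case (b) this follows from Jensen's inequality and $f'\ge1$.

In case (a), condition on $\mathcal F_{kT}$, shift the block to $[0,T]$, and write $v_t=V(\rho_t)$. Every $X=\Phi_{s,t}^\dagger(K)$ satisfies $\|X-K\|\le CT$. Using (a) and $\|P_R\rho\|_1\le\sqrt{p(\rho)}$, we obtain for every state $\rho$
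$$|\mathrm{tr}((X-K)\rho)|\le C\varepsilon+CT\sqrt{V(\rho)}\le\tfrac12V(\rho)+C\varepsilon. \tag{7}$$

The process $M_t=\mathrm{tr}(\Phi_{t,T}^\dagger(K)\rho_t)$ is a martingale in $[0,\|K\|]$ with $M_T=v_T$. Its diffusion coefficient is $\sigma_t=\mathrm{tr}(\Phi_{t,T}^\dagger(K)\mathcal G(\rho_t))$. We have $\|\mathcal G(\rho)\|_1\le C\sqrt V$ and
$$\mathrm{tr}(K\mathcal G(\rho))=2\big(\mathrm{tr}(K^2\rho)-V^2\big)\ge2V(\lambda-V).$$
On $\{v_t\le\lambda/2\}$ it follows that $\sigma_t^2\ge\lambda^2v_t^2/2-CT^2v_t$. Also $M_t+\varepsilon\le C(v_t+\varepsilon)$ by (7). Since $v^2/(v+\varepsilon)\ge v-\varepsilon$, in all cases
$$\frac{\sigma_t^2}{M_t+\varepsilon}\ge cv_t-C\varepsilon-C\,\mathbf 1\{v_t>\lambda/2\}.$$

The coefficients of (1) are bounded, so
$$\mathbb P(v_t>\lambda/2)\le C\,\mathbb E|v_t-v_0|^4\le CT^2\le C\varepsilon.$$
By (7), $\mathbb Ev_t\ge v_0/2-C\varepsilon$. Itô's formula now gives
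$$\mathbb Ef(v_T)=f(M_0)-\frac12\int_0^T\mathbb E\frac{\sigma_t^2}{M_t+\varepsilon}\,dt\le f(M_0)-cTv_0+CT\varepsilon .$$
As $M_0\le v_0+C_*T\varepsilon$, this proves (6).

Since $f(v)\le C\ell v$, inequality (6) implies
$$\mathbb Ef(V_{k+1})\le(1-cT/\ell)\,\mathbb Ef(V_k)+CT\varepsilon\ell.$$
Hence $\mathbb Ef(V_k)\le C\varepsilon\ell^2$ once $kT\ge C\ell^2$.

To remove one logarithm, enlarge the last constant and sum (6) over the $n=\lceil\ell/T\rceil$ blocks preceding $k$. This gives an index $i\in[k-n,k)$ with $\mathbb EV_i\le C\varepsilon\ell$. By (a) and (b),
$$\mathbb EV_k\le\mathbb EV_i+C_*nT\varepsilon\le C\varepsilon\ell.$$
Finally, inside a block, $\mathbb E[V(\rho_t)|\mathcal F_{kT}]\le C(V_k+\varepsilon)$. This follows from (7) in case (a), and from $V\le\|K\|$ in case (b). ∎

**Theorem 2.** *Under Assumption 1, for all $t\ge C\log^2(1/\tau)$:*

*(i) the steepest-descent law gives $\mathbb E\,p(\rho_t)\le C\tau\log(1/\tau)$;*

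*(ii) the threshold law gives $\mathbb E\,p(\rho_t)\le C\tau^2\log(1/\tau)$.*

*Proof.* By compactness, $\min_jV(\mathcal L_j\rho)\le-2\delta<0$ on $\{V\ge\lambda/4\}$. Since
$$V(e^{T\mathcal L_j}\rho)=V(\rho)+TV(\mathcal L_j\rho)+O(T^2),$$
both laws satisfy (b). For steepest descent, the same expansion and $\|\Phi_{s,t}^\dagger(K)-K\|\le CT$ give (a) with $\varepsilon=T=\tau$.

For the threshold law take $T=T_\alpha$ and $\varepsilon=T^2$. The first part of (a) follows from (3) and $Q_\alpha\le0$. For the second part, write
$$\Phi_{s,t}^\dagger(K)=K+\int_s^tQ_{j(r)}\,dr+O(T^2),$$
and recall that $P_SQ_jP_S=0$ on the support of $\alpha$. ∎

## IV. APPLICATION TO FEW-LEVEL SYSTEMS: MATCHING LOWER BOUNDS

### A. The two systems

The system $\Sigma_3$ has levels $|0\rangle,|1\rangle,|2\rangle$ and target $|0\rangle$. The system $\Sigma_4$ has a further level $|3\rangle$ and target $\mathrm{span}\{|0\rangle,|3\rangle\}$. In both,
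$$K=2|1\rangle\langle1|+|2\rangle\langle2|,\qquad H_j=i\big(h_j|1\rangle\langle0|-\bar h_j|0\rangle\langle1|\big).$$
Write $p_n=\langle n|\rho|n\rangle$ and $z=x+iy=\langle1|\rho|0\rangle$. Then $p=p_1+p_2$, $|1-V|\le1$ and $|z|^2\le\min(p_1,1/4)$.

The modes of $\Sigma_3$ are:

| Mode | $h_j$ | $L_j$ | $V(\mathcal L_j\rho)$ |
|---|---|---|---|
| $\mathsf A_\pm$ | $\pm i$ | $\vert2\rangle\langle1\vert$ | $\pm4y-p_1$ |
| $\mathsf D$ | $1$ | $\vert0\rangle\langle2\vert$ | $4x-p_2$ |

The modes of $\Sigma_4$ involve a constant $\gamma\in(0,1]$, which will be fixed independently of $\tau$:

| Mode | $h_j$ | $L_j$ | $V(\mathcal L_j\rho)$ |
|---|---|---|---|
| $\mathsf A_\pm$ | $\pm i$ | $\vert2\rangle\langle1\vert+\vert0\rangle\langle3\vert$ | $\pm4y-p_1$ |
| $\mathsf D$ | $1$ | $\vert3\rangle\langle2\vert+\vert0\rangle\langle3\vert$ | $4x-p_2$ |
| $\mathsf B_\pm$ | $\pm2i$ | $\vert0\rangle\langle1\vert+\sqrt\gamma\,\vert2\rangle\langle3\vert$ | $\pm8y-2p_1+\gamma p_3$ |
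| $\mathsf F_\pm$ | $\pm3i$ | $\vert0\rangle\langle1\vert+\sqrt{1+\gamma}\,\vert2\rangle\langle3\vert+\vert3\rangle\langle0\vert$ | $\pm12y-2p_1+(1+\gamma)p_3$ |

Both systems satisfy Assumption 1. If $p_1>0$, one of $\mathsf A_\pm$ decreases $V$. If $p_1=0<p_2$, then $z=0$ and $\mathsf D$ decreases $V$. On the target, $\mathsf A_\pm$ give the value zero. This nested structure is that of the example in [2, Sec. III-A] and of Sturm's degenerate matrix inequalities [10].

No convex combination stabilizes $\Sigma_3$. A positive weight on $\mathsf D$ moves the target, while a zero weight leaves $|2\rangle\langle2|$ stationary.

Write $h_{j(t)}=a+iu$, so that $a$ is the indicator of mode $\mathsf D$. In both systems, (1) gives
$$dz=[(a+iu)(p_0-p_1)-\kappa z]\,dt+2(1-V)z\,dW, \tag{8}$$
$$dp_2=[J-ap_2]\,dt+2(1-V)p_2\,dW. \tag{9}$$
In $\Sigma_4$ we also have
$$dp_3=[\mathbf 1_{\mathsf F}\,p_0+ap_2-rp_3]\,dt-2Vp_3\,dW. \tag{10}$$
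The coefficients are:

| | $\mathsf A$ | $\mathsf D$ | $\mathsf B$ | $\mathsf F$ |
|---|---|---|---|---|
| $\kappa$ | $5/2$ | $2$ | $5/2$ | $3$ |
| $J$ | $p_1$ | $0$ | $\gamma p_3$ | $(1+\gamma)p_3$ |
| $r$ | $1$ | $1$ | $\gamma$ | $1+\gamma$ |

Fix a law and an initial state, and choose times $T_n\to\infty$ that realize the lower limit $\mu$. For a bounded measurable process $X$, define
$$\langle X\rangle=\lim_n\frac1{T_n}\int_0^{T_n}\mathbb EX(t)\,dt,$$
where the limit is taken along a fixed free ultrafilter. This average is linear and monotone, and $\langle p\rangle=\mu$. The *density* of a random set of times is the average of its indicator. The Itô drift of any $C^2$ function of the state has average zero. We call this identity the *balance* of that function.

For instance, the balance of $x$ gives $\langle a(p_0-p_1)\rangle=\langle\kappa x\rangle\le3\sqrt\mu$. Since $p_0-p_1\ge1-2p-p_3$, we get
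$$\langle a\rangle\le5\sqrt\mu+\langle p_3\rangle, \tag{11}$$
with $p_3=0$ in $\Sigma_3$. An accurate law can therefore drain level 2 only rarely. Under this restriction, a flux of size $\varepsilon$ into level 2 costs an extra logarithm.

**Proposition 3.** *In either system, suppose that $\langle a\rangle\le C_2\sqrt{\mu+\varepsilon}$ and that $\{J\ge c_2\varepsilon\}$ has density at least $1/4$. Then $\mu\ge c\,\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$, with constants depending only on $c_2,C_2>0$.*

*Proof.* Put $\ell=\log(1/\varepsilon)$. We may assume $\mu\le\varepsilon\ell$. Choose $f$ with
$$f'(v)=\log\frac{v+\sqrt\varepsilon}{v+\varepsilon}\ge0 .$$
Then $vf'(v)\le\sqrt\varepsilon$ and $-v^2f''(v)\le v$. By (9), the balance of $f(p_2)$ gives
$$\langle Jf'(p_2)\rangle\le\sqrt\varepsilon\,\langle a\rangle+2\mu\le C(\mu+\varepsilon).$$
For $v\le\varepsilon^{3/4}$ and small $\varepsilon$ we have $f'(v)\ge\ell/5$. The set $\{p_2>\varepsilon^{3/4}\}$ has density at most $\varepsilon^{1/4}\ell\le1/8$. The left-hand side is therefore at least $c_2\varepsilon\ell/40$, and the claim follows. ∎

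*Remark.* The order $\varepsilon\log(1/\varepsilon)$ is familiar from the filtering of uncontrolled Markov chains with rare transitions [11]. The underlying excursions are known as spikes in quantum trajectories [12]. Here there is no prescribed transition rate. We must show that the dwell time forces one, whatever the controller does.

### B. Limits for arbitrary switching laws

**Proposition 4.** *Consider $\Sigma_3$ under any law with dwell time $\tau$ and $\mu\le\sqrt\tau$. Let $b=\tau/16$. Then $\{a=0,\ |y|>b\}$ has density at least $1/2$. For an open-loop law, the same holds for the coordinate $y$ of the mean state.*

*Proof.* Let $\varphi(y)=b\arctan(y/b)$. Its range has length $\pi b$, and
$$0<\varphi'\le1,\qquad |y\varphi'|\le b,\qquad |y^2\varphi''|\le b.$$
The interval $[0,t]$ splits into at most $t/\tau+2$ intervals on which $u\in\{0,\pm1\}$ is constant. Hence, pathwise,
$$\int_0^tu\,d\varphi(y)\le\pi b\,(t/\tau+2).$$
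Apply Itô's formula with (8) and take averages:
$$\langle u^2\varphi'(y)(p_0-p_1)\rangle\le\pi/16+C\tau .$$

Since $u^2=1-a$ and $p_0-p_1\ge1-2p$, the left-hand side is at least $\langle\varphi'(y)\rangle-\langle a\rangle-2\mu$. By (11), $\langle a\rangle=o(1)$. As $\varphi'\ge1/2$ on $[-b,b]$, the set $\{|y|\le b\}$ has density at most $\pi/8+o(1)$. The claim follows from $\pi/8<1/2$.

Under an open-loop law the mean state obeys the same equations without the noise terms, and the same argument applies. ∎

**Theorem 3.** *Consider $\Sigma_3$ with any initial state.*

*(i) For small $\tau$, every law with dwell time $\tau$ has $\mu\ge c\,\tau^2\log(1/\tau)$.*

*(ii) For small $\tau$, every open-loop law with dwell time $\tau$ has $\mu\ge c\,\tau$.*

*(iii) For every $\tau>0$, every law with dwell time $\tau$ satisfies $\limsup_{t\to\infty}p(\rho_t)=1$ almost surely.*

*Proof.* (i) We may assume $\mu\le\sqrt\tau$. On the set of Proposition 4 we have $J=p_1\ge y^2>\tau^2/256$. By (11), Proposition 3 applies with $\varepsilon=\tau^2$.

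(ii) All variables now refer to the mean state. We may assume $\mu\le\tau/4$ and $\tau\le1/16$. Put
$$w=\frac{\tau}{p_2+\tau},\qquad g=wp_2\le\tau,\qquad \Psi=\tau\log(p_2+\tau)+2xg .$$
Since $dg/dp_2=w^2$, we have $\dot\Psi=w(1+2xw)\dot p_2+2g\dot x$.

In mode $\mathsf D$, using $1-6|x|\ge-9x^2\ge-9p$, we find
$$\dot\Psi=g\,[2(p_0-p_1)-1-2xw-4x]\ge g\,(1-6|x|-4p)\ge-13\tau p .$$

In modes $\mathsf A_\pm$ we have $\dot\Psi=w(1+2xw)p_1-5wp_2x$. If $x\ge0$, then $5p_2x\le p_1/2+25p_2^2/2$ gives $\dot\Psi\ge wp_1/2-13\tau p$. If $x<0$, then $\dot\Psi\ge w(1-2|x|)p_1\ge0$.

Thus $\dot\Psi+13\tau p\ge0$ at all times. On the set $\{a=0,\ |y|>b,\ p\le\tau\}$ we have $w\ge1/2$ and $|x|\le1/4$, so there $\dot\Psi+13\tau p\ge b^2/4$. This set has density at least $1/4$, by Proposition 4 and Markov's inequality. Since $\langle\dot\Psi\rangle=0$, we conclude that $13\tau\mu\ge b^2/16$.

(iii) Take any $\eta\in(0,1/4)$ small enough that
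$$2\sqrt\eta+\tfrac\tau2(2\eta+3\sqrt\eta)\le\tfrac\tau4,\qquad 64\eta/\tau\le\tfrac12 .$$
Fix $t$ and let $S=\inf\{s\ge t:p(\rho_s)\ge\eta\}$. The mode is constant in the interior of at least one half $I$ of $[t,t+\tau]$. If $S>t+\tau$, then $|z|\le\sqrt\eta$ and $p_0-p_1\ge1-2\eta$ on $I$. Integrating (8) then forces
$$\Big|\int_I2(1-V)z\,\mathbf 1\{s\le S\}\,dW_s\Big|\ge\tau/4 .$$
For each of the two halves, this integral has conditional second moment at most $2\eta\tau$. Chebyshev's inequality gives
$$\mathbb P(S>t+\tau\,|\,\mathcal F_t)\le64\eta/\tau\le1/2.$$

The process $p$ has bounded drift and diffusion coefficient $2V(1-p)\ge2p(1-p)$. For large $\Lambda$, the bounded process $e^{\Lambda p}$ therefore has drift at least $1$ while $p\in[\eta/2,1-\eta]$. So $p$ leaves this interval in finite time. By optional stopping, starting from $p\ge\eta$ it reaches $[1-\eta,1]$ with conditional probability at least
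$$q=e^{-\Lambda}\big(e^{\Lambda\eta}-e^{\Lambda\eta/2}\big)>0.$$

Let $\Omega_n$ be the event that $p(\rho_s)<1-\eta$ for all $s\ge n$. We have shown that $\mathbb P(\Omega_n|\mathcal F_t)\le1-q/2$ for every $t\ge n$. Lévy's zero–one law gives $\mathbb P(\Omega_n)=0$. This holds for every $n$ and for arbitrarily small $\eta$. ∎

### C. The limit of steepest descent

In $\Sigma_4$, sampling sustains a coherence $y$ of order $\tau$. Steepest descent prefers the stronger Hamiltonians of $\mathsf B_\pm$ and $\mathsf F_\pm$, which reduce this coherence faster. In exchange it accepts a flux of order $\tau$ out of the target.

**Theorem 4.** *There is a $\gamma\in(0,1]$ such that, for all small $\tau$, the steepest-descent law on $\Sigma_4$ has $\mu\ge c\,\tau\log(1/\tau)$, for every initial state and every tie-breaking rule.*

*Proof.* We may assume $\mu\le\tau\log(1/\tau)$. Until $\gamma$ is fixed in Step 3, all constants are uniform in $\gamma\in(0,1]$. A superscript $k$ denotes a value at time $k\tau$.

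Comparing the values of $V(\mathcal L_j\rho)$ shows that the selected mode has $uy^k\le0$, and that
$$\begin{aligned}
\mathsf F_\pm\text{ selected}&\ \Rightarrow\ p_3^k\le4|y^k|,\\
\mathsf B_\pm\text{ selected}&\ \Rightarrow\ p_3^k\ge4|y^k|,\\
\mathsf A_\pm\text{ selected}&\ \Rightarrow\ \gamma p_3^k\ge4|y^k|.
\end{aligned} \tag{12}$$
The selected value is at most $-p_1^k$, so $\mathbb EV^{k+1}\le\mathbb EV^k-\tau\,\mathbb Ep_1^k+C\tau^2$. The mean of $p_1$ varies by at most $C\tau$ over a sampling interval. Summing over $k$ gives
$$\langle p_1\rangle\le C\tau. \tag{13}$$

*Step 1: one sampling interval.* On $[k\tau,(k+1)\tau]$, let $Z,Z'$ start from $1$ and solve
$$dZ=Z[-\kappa\,dt+2(1-V)\,dW],\qquad dZ'=Z'[-r\,dt-2V\,dW].$$
Variation of constants in (8) and (10) gives
$$\frac yZ=y^k+u\int_{k\tau}^t\frac{p_0-p_1}{Z}\,ds,\qquad
\frac{p_3}{Z'}=p_3^k+\int_{k\tau}^t\frac{\mathbf 1_{\mathsf F}p_0+ap_2}{Z'}\,ds. \tag{14}$$

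Call the interval *regular* if $Z,Z'$ stay in $[1/2,2]$ and the oscillation of $p_0-p_1$ is at most $1/4$. The processes $\log Z$, $\log Z'$ and $p_0-p_1$ have bounded coefficients. By the fourth-moment maximal inequality, irregular intervals have density at most $C\tau^2$. On a regular interval, (14) gives
$$|y/Z-y^k|\le6\tau,\qquad p_3^k/2\le p_3\le2(p_3^k+2\tau). \tag{15}$$

*Step 2: the modes $\mathsf F_\pm$ are rare.* Let $\varphi$ be even, convex and $C^2$, with $\varphi'=0$ on $[0,12\tau]$, $\varphi'=1$ on $[24\tau,\infty)$, and $\varphi''\le C/\tau$. If $|y|>12\tau$ on a regular interval, then by (15) $y^k$ is nonzero and has the sign of $y$. Hence $u\varphi'(y)=-|u\varphi'(y)|$ on regular intervals. Also $y\varphi'\ge0$ and $y^2\varphi''\le C\tau$ everywhere. The balance of $\varphi(y)$ and (13) give
$$\langle|u\varphi'(y)|\,p_0\rangle\le3\langle p_1\rangle+C\tau\le C\tau .$$

Next let $\psi$ be concave and $C^2$, with $\psi'=1$ on $[0,500\tau]$, $\psi'=0$ on $[1000\tau,\infty)$, and $|\psi''|\le C/\tau$. The balance of $\psi(p_3)$ gives
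$$\langle\mathbf 1_{\mathsf F}\,p_0\,\psi'(p_3)\rangle\le\langle rp_3\psi'(p_3)+2V^2p_3^2|\psi''(p_3)|\rangle\le C\tau .$$

Consider a time in a regular interval of type $\mathsf F$. If $|y|\le24\tau$ at that time, then (15) gives $|y^k|\le54\tau$. By (12) and (15), $p_3\le436\tau$. So in all cases $|\varphi'(y)|+\psi'(p_3)\ge1$ at such a time. Adding the two estimates, we obtain
$$\langle\mathbf 1_{\mathsf F}\,p_0\rangle\le C\tau. \tag{16}$$

*Step 3: choice of $\gamma$.* The balance of $p_2+p_3$, with (13) and (16), gives
$$\langle(\mathbf 1_{\mathsf A}+a)p_3\rangle=\langle\mathbf 1_{\mathsf F}\,p_0\rangle+\langle\mathbf 1_{\mathsf A}\,p_1\rangle\le C_0\tau, \tag{17}$$
where $C_0\ge1$ does not depend on $\gamma$. Fix $\gamma=1/(48C_0)$.

The balance of $p_3$ gives $\gamma\langle p_3\rangle\le C\tau+\mu$. By (11),
$$\langle a\rangle\le C\sqrt{\mu+\tau}=o(1). \tag{18}$$
Moreover $\langle1-(p_0-p_1)\rangle\le2\mu+\langle p_3\rangle=o(1)$. With (16), this implies $\langle\mathbf 1_{\mathsf F}\rangle=o(1)$.

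*Step 4: the flux.* Call an interval *good* if it is regular, has type $\mathsf A$ or $\mathsf B$, and satisfies $p_0-p_1\ge1/2$ throughout. A regular interval that fails the last condition has $p_0-p_1\le3/4$ throughout. By Step 3, good intervals thus have density $1-o(1)$.

If interval $k$ is good, then (14) gives $|y/Z-y^k|\ge\tau/4$ at its right endpoint. Hence
$$\max(|y^k|,|y^{k+1}|)\ge\tau/12.$$
Each sampling time belongs to at most two intervals. So the good intervals with $|y^k|\ge\tau/12$ have density at least $1/2-o(1)$.

On those of type $\mathsf A$, (12) and (15) give $p_3\ge\tau/(6\gamma)$ throughout. By (17), their density is at most $6\gamma C_0=1/8$. On those of type $\mathsf B$, the same two relations give $J=\gamma p_3\ge\gamma\tau/6$ throughout. Therefore $\{J\ge\gamma\tau/6\}$ has density at least $3/8-o(1)$. By (18), Proposition 3 applies with $\varepsilon=\tau$. ∎

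*Remark.* On $\Sigma_4$, the error of steepest descent exceeds that of the open-loop law of Definition 1 by a factor of at least $c\log(1/\tau)$. It exceeds that of the threshold law by a factor of at least $c/\tau$. The construction uses a second state inside the target. Whether Theorem 2(i) is also sharp for pure targets remains open, whereas Theorem 3 shows that Theorems 1 and 2(ii) are.
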